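\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathsf{T}}

\title[Cutting planes needed in trust regions]{How many cutting planes does a non-smooth trust region need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aggregation reduces the working model of the bundle trust-region method to a few planes when its second-order term $Q$ is positive definite, and is known to fail when $Q=0$. We determine, up to one plane, how many planes are needed in general. With the usual management of the radius, and for every norm, $\dim\ker Q$ planes are too few however they are aggregated, while $\dim\ker Q+2$ suffice. If $Q=0$ and the radius may be managed freely, the faces of the trust region take over the role of $\ker Q$: two planes suffice for a strictly convex norm, whereas a polyhedral norm on $\mathbb R^n$ needs $n$ or $n+1$. The upper bounds come from a new aggregation rule, which also makes Kelley's method converge with $n+2$ planes.
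\end{abstract}

\maketitle

\section{Introduction}
Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and let $C\subset\mathbb R^n$ be closed and convex. The bundle trust-region method \cite{ANR16,Noll} seeks a critical point of
\begin{equation}\label{program}
\min_{x\in C}f(x),
\end{equation}
that is, a solution of $0\in\partial f(x)+N_C(x)$. Its trial steps minimize a maximum of cutting planes, plus a quadratic term with matrix $Q\succeq0$, over a ball. Each unsuccessful trial produces another plane, so the tangent programs grow unless planes are dropped or combined.

In the proximal bundle method all old planes can be replaced by one convex combination, Kiwiel's aggregate plane \cite{Kiwiel}. Ruszczy\'nski \cite{Rus} asked whether this is possible in trust regions. It is when $Q\succ0$ \cite{ANR18,Noll}, and Noll \cite{Noll} gives an example with $Q=0$ where it is not. That settles the matter for one particular rule. Here we allow every rule, and ask for the least number of planes with which the method can be made to work.

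With the radius management of \cite{Noll}, the answer does not depend on the norm. Put $d=\dim\ker Q$. Every method with $d$ planes can stall at a non-critical point of a convex quadratic (Theorem \ref{lower1}). With $d+2$ planes we obtain global convergence for every strict oracle (Theorem \ref{main}). One further test on the radius allows $d$ to be replaced by the largest dimension of a proper face of the trust region. For $Q=0$ and all the usual norms this is again optimal up to one plane, whatever is done with the radius (Theorem \ref{lower2}). We do not decide the case of exactly $d+1$ planes.

Earlier guarantees of bounded size mostly rest on strict convexity. This applies to the deletion of all inactive cuts in \cite{Topkis,EZ}, to aggregation with general stabilizing terms in \cite{Frangioni}, and to the limited memory Kelley method of \cite{ZGU}. The exchange algorithms of approximation theory \cite{CG,CL} use a number of planes tied to $n$. For singular $Q$, a bound of $n+2$ planes based on Carath\'eodory's theorem is suggested in \cite{Noll}, following \cite[Remark 10]{ANR16}. Section \ref{sect_examples} shows that Carath\'eodory's theorem alone does not give convergence. We know of no earlier bound in terms of $\ker Q$ or of the faces of the ball, and of no lower bound valid for all rules.

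Our rule combines partial aggregation in the spirit of \cite{Kiwiel} with lexicographic tie-breaking as in the simplex method \cite{DOW}. The idea of arranging planes in a chain to cope with degeneracy appears in \cite{CL}.

Section \ref{sect_method} recalls the method. The lower bounds are proved in section \ref{sect_lower}. Section \ref{sect_rule} introduces and analyzes the aggregation rule, and section \ref{sect_conv} derives global convergence. Section \ref{sect_appl} treats specific norms and Kelley's method.

\section{The trust-region method}\label{sect_method}
We write $\|\cdot\|$ for the trust-region norm and $|\cdot|$ for the Euclidean norm. A \emph{plane} is an affine function on $\mathbb R^n$.

\subsection{Models and oracles}
We use the following properties of a model $\phi$ of $f$ in the sense of \cite{Noll}. The function $\phi(\cdot,x)$ is finite and convex, $\phi(x,x)=f(x)$, $\partial_1\phi(x,x)\subset\partial f(x)$, and $\phi$ is jointly upper semicontinuous.

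Fix a maximal radius $\bar R>0$. Given $x$ and $z$ with $\|z-x\|\le\bar R$, an \emph{oracle} returns a plane $m\le\phi(\cdot,x)$, the cut at $z$. The answer need not be unique, but its coefficients are bounded for bounded $x$. At $z=x$ it returns an \emph{exactness plane}, one with $m(x)=f(x)$. The oracle is \emph{strict} if for every $\bar x$ and $\epsilon>0$ all its answers satisfy
\begin{equation}\label{strict}
f(z)\le m(z)+\epsilon\|z-x\|\qquad\text{for $x,z$ near $\bar x$}.
\end{equation}

Every strict oracle $\mathcal O$ of \cite{Noll} gives one of this kind. Take for $\phi$ its envelope, and select from $\mathcal O(z,x)$ a plane whose value at $z$ is within $\|z-x\|^2$ of the supremum. This covers tangents of convex functions, natural models of composite functions, and downshifted tangents of lower $C^1$ functions.

\subsection{Tangent program}
At the serious iterate $x\in C$ and radius $R$, put
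\begin{equation}\label{Xh}
X=\{y\in C:\|y-x\|\le R\},\qquad h(y)=\tfrac12(y-x)^\T Q(y-x).
\end{equation}
A working model is a list of planes $(m_0,\dots,m_s)$, and the tangent program is
\begin{equation}\label{tangent}
\min_{y\in X}\ \max_{0\le j\le s}m_j(y)+h(y).
\end{equation}
At inner loop counter $k$, let $y^k$ be a solution and $v_k$ the optimal value. By the minimax theorem some convex combination $m_k^*=\sum_j\lambda_jm_j$, the \emph{aggregate plane}, satisfies
\begin{equation}\label{aggregate}
m_k^*+h\ge v_k\quad\text{on }X,
\end{equation}
necessarily with equality at $y^k$. As $x$ is a Slater point for the trust-region constraint, there is a multiplier $\mu_k\ge0$ such that
\begin{equation}\label{multiplier}
m_k^*(y)+h(y)\ge v_k+\mu_k\,(R-\|y-x\|)\qquad\text{for all }y\in C.
\end{equation}

\subsection{Algorithm}
Fix $0<\gamma<\widetilde\gamma<1$ and $q\ge0$, and start with $x\in C$ and $0<R\le\bar R$.

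\begin{itemize}
\item[\textbf{1.}] Stop if $x$ is critical. Otherwise choose $0\preceq Q\preceq qI$, and let the working model consist of an exactness plane.
\item[\textbf{2.}] Solve (\ref{tangent}), obtaining $y^k$ and $v_k$.
\item[\textbf{3.}] If $\rho_k=\dfrac{f(x)-f(y^k)}{f(x)-v_k}\ge\gamma$, make a serious step: replace $x$ by $y^k$ and $R$ by a number in $[R,\bar R]$, and go to step 1.
\item[\textbf{4.}] Otherwise make a null step: decide which planes to retain, then obtain a cut $c_k$ at $y^k$ and append it to the list.
\item[\textbf{5.}] If $\widetilde\rho_k=\dfrac{f(x)-c_k(y^k)}{f(x)-v_k}\ge\widetilde\gamma$, halve $R$ and reset the working model to the exactness plane. In either case increase $k$ and go to step 2.
\end{itemize}

This is the algorithm of \cite{Noll} with trial steps $y^k$, except that we reset the model instead of storing the exactness plane permanently. Remark \ref{exactness} covers the original convention. We also consider a variant of the last step.

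\begin{itemize}
\item[\textbf{5$'$.}] As step 5, but halve $R$ and reset also when $\mu_k\le R$.
\end{itemize}
Tests of this type, which compare the radius with a measure of stationarity, are familiar from derivative-free trust regions and from gradient sampling.

\begin{definition}
A \emph{$p$-plane method} retains at most $p-1$ planes in step 4, each a convex combination of the current ones. It may also reset the model to the exactness plane at any time. Its choices may be random, and may depend on the whole history and on $f$ itself.
\end{definition}

\section{Lower bounds}\label{sect_lower}
In this section $C=\mathbb R^n$, $x=0$, and $f$ is convex with model $\phi(\cdot,x)=f$. The bounds hold in each of two settings.

\begin{itemize}
\item[(E)] Cuts are exact tangents, and $y^k$ is an extreme point of the solution set of (\ref{tangent}).
\item[(P)] The method may choose any solution $y^k$. The cut is the tangent at $y^k+\xi_k$, where, given the past, $\xi_k$ is uniformly distributed in the Euclidean ball of radius $\epsilon\min\{|y^k-x|,|y^k-x|^2\}$.
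\end{itemize}
Setting (E) covers unique solutions and vertex solutions. In (P) the number $\epsilon\in(0,\frac12]$ is fixed and may be arbitrarily small. Both oracles are strict.

\subsection{Two technical lemmas}
Call $y\in X$ a \emph{$d$-flat point} if it lies in the relative interior of a $d$-dimensional convex subset of $X$ whose directions belong to $\ker Q$.

\begin{lemma}\label{extreme}
If the working model has at most $d$ planes, then no extreme point of the solution set of {\rm(\ref{tangent})} is $d$-flat.
\end{lemma}

\begin{proof}
Let $y$ be a $d$-flat solution, with direction space $V\subset\ker Q$. Requiring all planes to have the same slope along $w$ imposes at most $d-1$ linear equations, so some $w\in V\setminus\{0\}$ qualifies. The objective is affine along $y+\mathbb Rw$, and $y\pm\tau w\in X$ for small $\tau$. Since $y$ is optimal, so are these points.
\end{proof}

A method might try to escape this lemma by combining planes so as to create ties. The next lemma shows that it cannot, however many steps it takes.

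\begin{lemma}\label{generic}
Let $\Sigma\subset\mathbb R^n$ be a cone covered by countably many Lipschitz images of $\mathbb R^{n-d}$. Let $f$ be strongly convex and differentiable off the origin, and suppose the gradient of the exactness plane is not in $\Sigma$. Run a $p$-plane method with $p\le d$ in setting {\rm(P)}. Then almost surely, as long as all previous trial points were non-zero, the convex hull of the gradients in the working model misses $\Sigma$.
\end{lemma}

\begin{proof}
This holds at the start and after each reset. Suppose it holds at counter $k$. Let $H$ be the convex hull of the retained gradients and $V$ their linear span. Then $H\cap\Sigma=\emptyset$ and $\dim V\le d-1$.

Let $g=\nabla f(y^k+\xi_k)$. If the convex hull of $H\cup\{g\}$ meets $\Sigma$, it does so in a combination giving $g$ positive weight. Since $\Sigma$ is a cone, $g\in\Sigma+V$. This set is covered by countably many Lipschitz images of $\mathbb R^{n-1}$, so it is Lebesgue null. By strong convexity $\nabla f$ has a Lipschitz inverse on its range, so the preimage of $\Sigma+V$ is null too. As $V$ is chosen before $\xi_k$ is drawn, the event $g\in\Sigma+V$ has probability zero.
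\end{proof}

\subsection{The usual management of the radius}

\begin{theorem}\label{lower1}
Let the norm and the radius $R$ be arbitrary, and let $d=\dim\ker Q\ge1$. There is a strongly convex quadratic $f$, not critical at $0$, with the following property. Every $p$-plane method with $p\le d$, which changes the radius only when $\widetilde\rho_k\ge\widetilde\gamma$, makes null steps forever. This holds in setting {\rm(E)}, and almost surely in setting {\rm(P)}.
\end{theorem}

\begin{proof}
Choose $b\in\ker Q\setminus\{0\}$ so small that $4|b|\le|y|$ whenever $\|y\|=R$, and put $f(y)=|y|^2-2b^\T y$.

1) Suppose $\|y^k\|=R$. Then $f(y^k)\ge\frac12|y^k|^2>0$. Moreover $c_k(y^k)=f(y^k)-|\xi_k|^2>0$, with $\xi_k=0$ in setting (E). Since $v_k\le\min_X(f+h)<0$, both $\rho_k$ and $\widetilde\rho_k$ are negative. So $y^k$ is a null step and the radius is unchanged.

2) It remains to exclude $\|y^k\|<R$. Such a point is $d$-flat, so in setting (E) Lemma \ref{extreme} applies. In setting (P), an interior solution gives $\nabla m_k^*+Qy^k=0$ by (\ref{aggregate}). Thus $\nabla m_k^*$ lies in the range $\Sigma$ of $Q$, a subspace of dimension $n-d$ which does not contain $\nabla f(0)=-2b$. By Lemma \ref{generic} this almost surely never happens.
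\end{proof}

\begin{remark}
It is remarked in \cite{Noll} that the oscillation in the counterexample given there cannot occur with the Euclidean norm. By Theorem \ref{lower1}, this change of norm does not by itself rescue aggregation. It does so in combination with step 5$'$, as we shall see.
\end{remark}

\subsection{Arbitrary management of the radius}

\begin{definition}
Let $S$ be the unit sphere of $\|\cdot\|$. The \emph{facial dimension} $\kappa$ is the largest dimension of a convex subset of $S$. We let $\kappa_0\le\kappa$ be the largest $d$ for which $S$ has a non-empty relatively open subset, each point of which lies in the relative interior of a $d$-dimensional convex subset of $S$.
\end{definition}

The two numbers agree for the norms in common use; see section \ref{sect_norms}.

\begin{theorem}\label{lower2}
Let $Q=0$ and $d=\kappa_0\ge1$. There are a strongly convex $f$, not critical at $0$, and an exactness plane, such that no $p$-plane method with $p\le d$ ever produces a trial point with $f(y^k)<f(0)$, however it chooses its radii. This holds in setting {\rm(E)}, and almost surely in setting {\rm(P)}.
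\end{theorem}

\begin{proof}
1) Let $S_0\subset S$ be the open set in the definition of $\kappa_0$, and let $u$ be a Euclidean unit vector pointing to a point of $S_0$. Choose $a>1$ so close to $1$ that the cone $\Gamma=\{y:a\,u^\T y>|y|\}$ meets $S$ only within $S_0$. Put
\[
f(y)=|y|-a\,u^\T y+\tfrac12|y|^2.
\]
Then $f'(0;u)=1-a<0$, and $f\ge0$ outside $\Gamma$. For every radius, the points of $\Gamma\cap X$ and the origin are $d$-flat. So it suffices to show that no trial point is $d$-flat. In setting (E) this is Lemma \ref{extreme}.

2) Let $\Sigma$ be the cone of those $g$ for which the minimizers of $g^\T y$ over the unit ball form a set of dimension at least $d$. These are the points where the subdifferential of the dual norm has dimension at least $d$. For any finite convex function on $\mathbb R^n$, the set of such points is covered by countably many Lipschitz images of $\mathbb R^{n-d}$ \cite{Zajicek,Alberti}. In particular $\Sigma$ is null, and we can choose the gradient of the exactness plane in the ball $\partial f(0)$ and outside $\Sigma$.

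If $y^k$ is $d$-flat, then $m_k^*$ attains its minimum over $X$ in the relative interior of a $d$-dimensional convex subset, and is therefore constant on that subset. Hence $\nabla m_k^*\in\Sigma$, whatever the radius. In setting (P), Lemma \ref{generic} excludes this almost surely.
\end{proof}

\begin{remark}
Both theorems concern methods whose trial points solve the tangent program. They say nothing about the wider class of trial points admitted in \cite{Noll}.
\end{remark}

\section{Nested aggregation}\label{sect_rule}
In this section $X\subset\mathbb R^n$ is any non-empty compact convex set, $h$ is any continuous convex function on $X$, and $d\ge0$ is an integer. We consider a sequence of programs (\ref{tangent}) with $X$ and $h$ fixed.

\subsection{Ties and partial aggregates}
For a pair $P=(y,t)\in X\times\mathbb R$, the \emph{slack} of a plane $m$ at $P$ is
\[
\sigma(m,P)=t-m(y).
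\]
The pair is \emph{feasible} if all planes in the list have non-negative slack. We order pairs by comparing the vectors $(t+h(y),y_1,\dots,y_n)$ lexicographically, and write $\sqsubseteq$ for this total order.

Each set $\{P:P\sqsubseteq P'\}$ is convex. Indeed, if a proper convex combination of two of its members ties with $P'$ in the first entry, then so do both members, and the remaining entries are linear.

From now on $y^k$ is the lexicographically least solution of (\ref{tangent}). It is an extreme point of the solution set. With $t_k=\max_jm_j(y^k)$, the pair $P^k=(y^k,t_k)$ is the least feasible pair, and $v_k=t_k+h(y^k)$.

\begin{lemma}\label{partial}
Let $1\le i\le s$ and
\begin{equation}\label{K}
K=\{P\sqsubseteq P^k:\ \sigma(m_j,P)\ge0\text{ for }0\le j<i\}.
\end{equation}
\begin{itemize}
\item[(a)] If $m_i,\dots,m_s$ all have positive slack at $P^k$, then $K=\{P^k\}$.
\item[(b)] Otherwise some convex combination $\bar m$ of $m_i,\dots,m_s$ satisfies $\sigma(\bar m,\cdot)\le0$ on $K$. It involves only planes with zero slack at $P^k$.
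\end{itemize}
The optimal value is unchanged if $m_i,\dots,m_s$ are deleted in case {\rm(a)}, or replaced by $\bar m$ in case {\rm(b)}.
\end{lemma}

\begin{proof}
The set $K$ is convex, and $P^k$ is its only feasible point. In case (a) all points of $K$ near $P^k$ are feasible, so $K=\{P^k\}$.

In case (b) the convex set $\{(\sigma(m_j,P))_{j\ge i}:P\in K\}$ misses the open positive orthant. Separating the two gives the weights of $\bar m$. Since $P^k\in K$ and all slacks at $P^k$ are non-negative, planes with positive slack get weight zero.

The new model is below the old one, so the value does not increase. If it decreased, some pair with $t+h(y)<v_k$ would have positive slack for all planes of the new list. This pair would lie in $K\setminus\{P^k\}$, contradicting (a) or (b).
\end{proof}

\begin{remark}
If the multipliers $\lambda_i,\dots,\lambda_s$ of $m_k^*$ are not all zero, they give $\bar m$ after normalization. Indeed, on $K$ we have $\sigma(m_k^*,P)\le t+h(y)-v_k\le0$, while the terms with $j<i$ are non-negative.
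\end{remark}

\subsection{The rule}
The rule keeps the planes in order of age, together with a tolerance $\eta>0$. Initially the list has at most $d+2$ planes and $\eta$ is arbitrary.

\begin{definition}[Nested aggregation of depth $d$]
After computing $P^k$ from the list $(m_0,\dots,m_s)$, apply the first of the following cases that fits.
\begin{itemize}
\item[(A)] Some $m_i$ with $i\ge1$ has slack greater than $\eta$ at $P^k$. Take the least such $i$, and delete or replace $m_i,\dots,m_s$ as in Lemma \ref{partial}.
\item[(B)] The list is full, that is, $s=d+1$. Replace it by $(m_k^*)$ and halve $\eta$.
\item[(C)] Keep the list.
\end{itemize}
Then append the cut $c_k$.
\end{definition}

If (A) occurs with $i=s$, the plane $m_s$ is deleted. So in every case at most $d+1$ planes are retained, and we have a $(d+2)$-plane method. For $d=0$ it is Kiwiel's rule. By Lemma \ref{partial} and (\ref{aggregate}), the values $v_k$ are non-decreasing.

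\subsection{Analysis}
Consider an infinite run in which the cuts have bounded coefficients and, for some $\delta>0$,
\begin{equation}\label{deep}
\sigma(c_k,P^k)\le-\delta\qquad\text{for all }k.
\end{equation}
All planes that occur then lie in a bounded set, and so do the pairs $P^k$. Hence $v_k\uparrow v_\infty<\infty$. Moreover there is $M$ such that each function $\sigma(m,\cdot)$ is $M$-Lipschitz and is bounded in modulus by $M$ at all the $P^k$.

We shall show that the list fills up infinitely often, and that full lists reveal a flat piece of $h$ of dimension $d+1$.

\begin{lemma}\label{often}
Case {\rm(B)} occurs infinitely often.
\end{lemma}

\begin{proof}
Otherwise $\eta$ is eventually constant, and (A) occurs infinitely often because the length of the list is bounded. Let $i$ be the least position at which (A) occurs infinitely often. From some counter on, $m_0,\dots,m_{i-1}$ no longer change. Let $k_1<k_2<\cdots$ be the later counters at which (A) occurs at position $i$, and let $K_l$ be the set (\ref{K}) at counter $k_l$.

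Let $\bar m_l$ be the plane which occupies position $i$ after counter $k_l$. It stays there until counter $k_{l+1}$. We have $\sigma(\bar m_l,\cdot)\le0$ on $K_l$. In case (b) of Lemma \ref{partial} this holds by construction. In case (a) it follows from (\ref{deep}), because then $\bar m_l=c_{k_l}$ and $K_l=\{P^{k_l}\}$.

On the other hand $\sigma(\bar m_l,P^{k_{l+1}})>\eta$, so that
\begin{equation}\label{far}
\operatorname{dist}(P^{k_{l+1}},K_l)\ge\eta/M.
\end{equation}
The pair $P^{k_{l+1}}$ satisfies the slack constraints in (\ref{K}) but is not in $K_l$. It must therefore come after $P^{k_l}$ in the order, which gives $K_l\subset K_{l+1}$. Thus $K_l$ contains $P^{k_1},\dots,P^{k_l}$. By (\ref{far}), the pairs $P^{k_l}$ have mutual distances at least $\eta/M$. This contradicts their boundedness.
\end{proof}

A \emph{phase} extends from one occurrence of (B) to the next. Its pairs are the $P^k$ in this range, both ends included. Its lists are those formed after the opening occurrence of (B), up to the full list that triggers the closing one. They all have the same $m_0$ and the same $\eta$.

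The next lemma says that partial aggregation causes no cancellation: each plane stays visibly different from its predecessors.

\begin{lemma}\label{witness}
There are numbers $0<\delta_1\le\dots\le\delta_{d+1}$ with the following property. For each list $(m_0,\dots,m_s)$ of a phase with $\eta\le\delta_1$, there are pairs $W_1,\dots,W_s$ of that phase such that
\begin{equation}\label{triangle}
|\sigma(m_j,W_j)|\ge\delta_j,\qquad|\sigma(m_l,W_j)|\le\eta\quad\text{for }1\le l<j.
\end{equation}
\end{lemma}

\begin{proof}
1) For each $\epsilon>0$ there is $\theta(\epsilon)\in(0,\epsilon]$ with the following property. If a square matrix $A=(a_{jl})$ of order at most $d+1$ satisfies
\[
|a_{jl}|\le M,\qquad|a_{jj}|\ge\epsilon,\qquad|a_{jl}|\le\theta(\epsilon)\ \text{ for }l<j,
\]
then $|A\lambda|_\infty\ge\theta(\epsilon)$ whenever $|\lambda|_1=1$. Otherwise compactness would produce a singular triangular matrix with non-zero diagonal entries. Put $\delta_{d+1}=\delta$ and $\delta_i=\theta(\delta_{i+1})$ for $i=d,\dots,1$.

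2) We argue by induction along the phase, calling $W_j$ the witness of $m_j$. A plane that is kept has the same predecessors as before, so it keeps its witness.

The new cut $c_k$ has the witness $P^k$. The first inequality in (\ref{triangle}) follows from (\ref{deep}). For the second, note that every retained plane in a position $l\ge1$ has slack in $[0,\eta]$ at $P^k$. In case (A) this uses the minimality of $i$ and $\sigma(\bar m,P^k)=0$.

3) It remains to find a witness for a plane $\bar m$ created by (A) at position $i$. Since $m_i$ has positive slack, $\bar m=\sum_{l>i}\lambda_lm_l$. The matrix with entries $a_{jl}=\sigma(m_l,W_j)$, $i<j,l\le s$, satisfies the conditions of part 1) with $\epsilon=\delta_{i+1}$, because $\eta\le\delta_1\le\theta(\delta_{i+1})$. Hence for some $j>i$,
\[
|\sigma(\bar m,W_j)|=\Big|\sum_{l>i}a_{jl}\lambda_l\Big|\ge\delta_i.
\]
The slacks of $m_1,\dots,m_{i-1}$ at $W_j$ are at most $\eta$ in modulus by (\ref{triangle}). So $W_j$ is a witness for $\bar m$.
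\end{proof}

\begin{theorem}\label{flat}
Consider an infinite run of nested aggregation of depth $d$, with bounded cuts satisfying {\rm(\ref{deep})}. Then the aggregate planes have an accumulation point $m$ such that $\min_X(m+h)=v_\infty$, and the set of minimizers has dimension at least $d+1$.
\end{theorem}

\begin{proof}
By Lemma \ref{often} there are infinitely many phases, and $\eta\to0$. In each late phase take the closing list $(m_0,\dots,m_{d+1})$ and its witnesses $W_1,\dots,W_{d+1}$. Let $W_{d+2}$ be the closing pair. Since (A) does not apply there, $m_1,\dots,m_{d+1}$ have slack in $[0,\eta]$ at $W_{d+2}$. Pass to a subsequence of phases along which all these planes and pairs converge. Denote the limits again by $m_l$ and $W_j=(w_j,\tau_j)$.

In each phase, $m_0$ is the aggregate plane of the opening counter, and it has non-negative slack at all pairs of the phase. In the limit, (\ref{aggregate}) and $v_k\to v_\infty$ give
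\[
m_0+h\ge v_\infty\ \text{ on }X,\qquad m_0(w_j)\le\tau_j,\qquad\tau_j+h(w_j)=v_\infty.
\]
So $\tau_j=m_0(w_j)$, and every $w_j$ minimizes $m_0+h$ with value $v_\infty$.

It follows that $\sigma(m_l,W_j)=(m_0-m_l)(w_j)$. By (\ref{triangle}), for $1\le l\le d+1$ the affine function $m_0-m_l$ vanishes at $w_{l+1},\dots,w_{d+2}$ but not at $w_l$. Therefore $w_1,\dots,w_{d+2}$ are affinely independent, and $m=m_0$ is as claimed.
\end{proof}

\subsection{Two examples}\label{sect_examples}
The rule prescribes how ties are broken, and it keeps inactive planes whose slack is small. The following examples explain these precautions. In both, $n=3$, $x=0$, $Q=0$, cuts are exact tangents, and the exactness plane is stored permanently as in \cite{Noll}.

\begin{example}
\emph{If ties are broken arbitrarily, no fixed number $p$ of planes suffices.} Take $C=\mathbb R^3$, the maximum norm, and
\[
f(y)=-y_3+N\max\{0,\,2|(y_1,y_2)|-y_3\},
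\]
with exactness plane $-y_3$. Every tangent program has value $-R$. Its solutions form a polygon in the facet $y_3=R$, which has at most $p+3$ sides and contains the disc $|(y_1,y_2)|\le R/2$. Such a polygon has a vertex with $2|(y_1,y_2)|\ge R/\cos\frac{\pi}{p+3}$. For $N$ large in terms of $p$ we have $f\ge0$ there. A solver that returns this vertex never produces a serious step.
\end{example}

\begin{example}
\emph{Dropping inactive cuts can fail even when all solutions are unique.} Take $C=\mathbb R^3_+$, the $\ell_1$-norm and $R=1$. Index the unit vectors $e_k$ modulo $3$, and put
\[
g_{-1}=-5e_0-4e_1-4e_2,\qquad g_k=-(1+4^{-k})\,e_{k+1}-(1+\tfrac124^{-k})\,e_{k+2}\quad(k\ge0).
\]
Let $f(y)=\sup_{k\ge-1}g_k^\T y$, with exactness plane $g_{-1}^\T y$. The origin is not critical, since $f(1,1,1)=-2$. Also $f(e_k)=0$ and $g_k\in\partial f(e_k)$ for $k\ge0$.

The first trial point is $e_0$. Suppose the oracle answers $g_k$ at $e_k$. The unique minimizer of $g_k^\T y$ on $X$ is $e_{k+1}$, and the planes with gradients $g_{-1}$ and $g_{k-1}$ are strictly lower there. So $e_{k+1}$ is the unique next trial point, and only the newest cut is active. If the inactive cut is dropped each time, the method visits $e_0,e_1,e_2$ forever, with $\rho_k=\widetilde\rho_k=0$.
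\end{example}

\section{Convergence}\label{sect_conv}
We return to program (\ref{program}). Throughout this section the oracle is strict and step 4 uses nested aggregation of depth $d$.

\begin{lemma}\label{local}
Let $\bar x\in C$ be non-critical. There are a neighborhood $U$ of $\bar x$ and constants $c,R_0>0$ such that in every inner loop at a serious iterate $x\in U$:
\begin{itemize}
\item[(i)] $f(x)-v_k\ge c\min\{R,1\}$;
\item[(ii)] neither step {\rm5} nor step {\rm5$'$} reduces a radius $R\le R_0$.
\end{itemize}
\end{lemma}

\begin{proof}
1) Since $\partial_1\phi(\bar x,\bar x)\subset\partial f(\bar x)$, the point $\bar x$ does not minimize $\phi(\cdot,\bar x)$ over $C$. By convexity there is $\bar y\in C$ with $\|\bar y-\bar x\|<1$ and $\phi(\bar y,\bar x)+\frac q2|\bar y-\bar x|^2<f(\bar x)$. Upper semicontinuity gives $c>0$ and $U$ such that
\begin{equation}\label{descent}
\phi(\bar y,x)+h(\bar y)\le f(x)-c,\qquad\|\bar y-x\|\le1\qquad(x\in U).
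\end{equation}
All planes lie below $\phi(\cdot,x)$. Testing (\ref{tangent}) with $x+\min\{R,1\}(\bar y-x)$ and using convexity yields (i).

2) Shrink $U$ and choose $R_0\le1$ so that (\ref{strict}) holds with $\epsilon=c(\widetilde\gamma-\gamma)$ for $x\in U$ and $\|z-x\|\le R_0$. At a null step with $R\le R_0$ we get
\[
\widetilde\rho_k=\rho_k+\frac{f(y^k)-c_k(y^k)}{f(x)-v_k}<\gamma+\frac{\epsilon R}{cR}=\widetilde\gamma.
\]

3) At the present radius the model started from an exactness plane, and the values have not decreased since. So $v_k\ge f(x)-LR$, with $L$ independent of $x$ in the bounded set $U$. Inserting $\bar y$ in (\ref{multiplier}) and using (\ref{descent}) gives $f(x)-c\ge v_k-\mu_k$. Hence $\mu_k\ge c-LR$, which exceeds $R$ once $R_0<c/(L+1)$.
\end{proof}

\begin{theorem}\label{main}
Suppose that either
\begin{itemize}
\item[(a)] step {\rm5} is used, and $\dim\ker Q\le d$ at every serious iterate, or
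\item[(b)] step {\rm5$'$} is used, and the norm has facial dimension $\kappa\le d$.
\end{itemize}
Then every tangent program has at most $d+2$ planes, every inner loop ends with a serious step, and every accumulation point of the serious iterates is a critical point of {\rm(\ref{program})}.
\end{theorem}

\begin{proof}
1) Suppose the inner loop at a non-critical point $x$ is infinite. By Lemma \ref{local} with $\bar x=x$, the radius is reduced only finitely often. Afterwards $X$ and $h$ are fixed and $\widetilde\rho_k<\widetilde\gamma$. Since $t_k\le v_k$, we obtain
\[
c_k(y^k)-t_k\ge(1-\widetilde\gamma)(f(x)-v_k)\ge(1-\widetilde\gamma)\,c\min\{R,1\}.
\]
This is (\ref{deep}). Theorem \ref{flat} provides an accumulation point $m$ of the aggregate planes, and a convex set $F\subset X$ of dimension at least $d+1$ on which $m+h=v_\infty$.

In case (a), $h$ is affine on $F$. So $F$ lies in a translate of $\ker Q$, a contradiction.

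In case (b), we have $\mu_k>R$ for all large $k$. Passing to the limit in (\ref{multiplier}) gives
\[
m(y)+h(y)\ge v_\infty+R\,(R-\|y-x\|)\qquad(y\in X).
\]
So $F$ lies in the sphere $\|y-x\|=R$, contradicting $\kappa\le d$.

2) Suppose the serious iterates $x^j$ accumulate at a non-critical point $\bar x$, and take $U,c,R_0$ from Lemma \ref{local}. Let $R^j$ be the radius at which $x^{j+1}$ is accepted. For $x^j\in U$,
\[
f(x^j)-f(x^{j+1})\ge\gamma c\min\{R^j,1\}.
\]
As $f(x^j)\downarrow f(\bar x)$, the sum of the $R^j$ over these $j$ is finite.

Let $U$ contain the ball of radius $2r$ about $\bar x$. Choose $j_0$ such that $\|x^{j_0}-\bar x\|<r$ and the tail of that sum from $j_0$ on is below $r$. Since $\|x^{j+1}-x^j\|\le R^j$, induction shows that $x^j\in U$ for all $j\ge j_0$. Hence $R^j\to0$. But Lemma \ref{local}(ii) gives $R^j\ge\min\{R^{j_0},R_0/2\}$ for these $j$, a contradiction.
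\end{proof}

Our trial points are extreme solutions, and both oracles of section \ref{sect_lower} are strict. So Theorem \ref{main} applies in each of the settings (E) and (P), and the upper and lower bounds refer to the same class of methods.

\begin{remark}\label{exactness}
One may instead store the exactness plane permanently and never reset, as in \cite{Noll}. It then counts as an extra constraint in the definition of feasible pairs and in (\ref{K}), and it takes part in $m_k^*$. The proofs of section \ref{sect_rule} are unchanged, and the bound $v_k\ge f(x)-LR$ in Lemma \ref{local} is immediate. This version uses $d+3$ planes. For $Q\succ0$ these are the three planes of \cite{ANR18,Noll}.
\end{remark}

\section{Applications}\label{sect_appl}

\subsection{Choice of the norm and of $Q$}\label{sect_norms}
With step 5, Theorems \ref{lower1} and \ref{main} show that for singular $Q$ the least workable number of planes is $n-\operatorname{rank}Q+1$ or $n-\operatorname{rank}Q+2$. Up to this ambiguity, each direction of curvature saves one plane.

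With $Q=0$ and free management of the radius, the least number is $\kappa+1$ or $\kappa+2$ whenever $\kappa_0=\kappa$. The following values come from the standard descriptions of the faces. The last column gives an open subset of the sphere which shows that $\kappa_0=\kappa$.

\begin{center}
\begin{tabular}{lll}
norm & $\kappa$ & open subset\\ \hline
strictly convex & $0$ & whole sphere\\
polyhedral & $n-1$ & interior of a facet\\
sum of $r$ Euclidean block norms & $r-1$ & all blocks non-zero\\
spectral norm on $\mathbb R^{r\times r}$ & $(r-1)^2$ & top singular value simple\\
nuclear norm on $\mathbb R^{r\times r}$ & $\frac12r(r+1)-1$ & invertible matrices
\end{tabular}
\end{center}

In particular, the $\ell_1$- and $\ell_\infty$-norms, which make the tangent program a linear program, cannot do with fewer than $n$ planes.

\subsection{Kelley's method}
Theorem \ref{flat} also applies to the cutting plane method \cite{CG,Kelley} without any stabilization.

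\begin{corollary}
Let $f:\mathbb R^n\to\mathbb R$ be convex and $X$ compact and convex. Let $h$ be continuous and convex on $X$, and affine on no convex subset of dimension $d+1$. Solve the programs {\rm(\ref{tangent})}, starting from a tangent of $f$, with nested aggregation of depth $d$ and tangents at the $y^k$ as cuts. Then
\[
\lim_{k\to\infty}v_k=\inf_k\,(f+h)(y^k)=\min_X\,(f+h).
\]
\end{corollary}

\begin{proof}
The numbers $f(y^k)-t_k=-\sigma(c_k,P^k)$ are non-negative. Their infimum is zero, for otherwise Theorem \ref{flat} would make $h$ affine on a convex set of dimension $d+1$. The claim follows from the monotonicity of $v_k$ and
\[
v_k\le\min_X(f+h)\le(f+h)(y^k)=v_k+f(y^k)-t_k.\qedhere
\]
\end{proof}

The hypothesis on $h$ is void for $d=n$. So $n+2$ planes suffice to minimize any convex function over any compact convex set, with no strict convexity or non-degeneracy assumption.

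\end{document}
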